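# Exact Model-Free Optimization on Compact Manifolds: Single-Sensor Hybrid Dynamics and the Prior Information They Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ochoa and Poveda proved that hybrid zeroth-order dynamics can make the minimizer of an unknown smooth cost on a compact manifold globally practically stable. Their theorem requires a known threshold between the two lowest critical values and a synergistic family of diffeomorphisms adapted to the cost. We weaken the first hypothesis, remove the second, and obtain exact uniform global asymptotic stability. Our dynamics are well-posed, apply to continuous costs, and use one sensor, which moves at bounded speed and eventually stays within a prescribed distance of the estimate. For compact classes of costs with unique minimizers, our hypothesis is also necessary: if any well-posed zeroth-order algorithm succeeds on the class, so does ours. In particular, the threshold is dispensable for real-analytic costs, whereas smooth costs require some prior information. We also prove exponential convergence under a nondegeneracy condition, a bound on the effect of measurement noise, and a transient bound of optimal order.

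## I. Introduction

We seek the global solutions of

$$\min\ \phi(z)\quad\text{subject to}\quad z\in M,\tag{1}$$

where $(M,g)$ is a compact $n$-dimensional Riemannian manifold and the only access to $\phi$ is by measuring its values.

No continuous autonomous vector field on a compact boundaryless manifold has a globally asymptotically stable equilibrium [3]. Accordingly, extremum seeking methods that imitate gradient flows give local or almost global results [4], [5]. Ochoa and Poveda [1, Thm. 3.2] (see also [2]) obtained global *practical* stability by switching among warped copies $\phi\circ S_q$ of the cost. They assume that:

1. $\phi$ is smooth, with a unique minimizer and finitely many critical values;
2. a number $\gamma$ strictly between the two lowest critical values is known;
3. a synergistic family of diffeomorphisms $S_q$ adapted to $\phi$ is available.

The third assumption involves the critical points of the unknown cost, and [1] verifies it for examples on $\mathbb S^1$ and $\mathbb S^2$. The algorithm also measures $\phi$ at several points at once, and two of its parameters must lie below unknown bounds.

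Other approaches give up stability, locality of the probing, or global convergence. Abdelgalil, Krstic and Poveda [6] recently dispensed with prior information by approximating a Langevin diffusion. Their guarantee is practical and concerns the distribution of the state, rather than the stability of its paths. Stochastic hybrid methods [7] and sampled-data global methods [8] rely on exploring the whole domain. In Euclidean space, hybrid direct search was developed in [9], [10], and [10] shows that vanishing step sizes can destroy robustness. The bias of extremum seeking is removed in [11] by decaying dithers and growing gains.

This paper gives deterministic, time-invariant hybrid dynamics with the following properties.

- **Exact stability without synergy** (Theorem 3.3, Corollary 3.4). Assumptions 1 and 2 suffice for uniform global asymptotic stability, at every dither amplitude. Smoothness and uniqueness can also be dropped.
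- **Necessary and sufficient prior information** (Theorem 3.6). A compact class of costs with unique minimizers can be handled with ultimately local probing exactly when its minimizers can be recognized from local data. Our dynamics then handle it.
- **Rates** (Theorems 3.8 and 3.9). Convergence to nondegenerate minima is exponential, and noise of size $\delta$ leaves an error $O(\sqrt\delta)$. The time to cross the threshold has the best order possible for sensors of bounded speed.

These results concern new dynamics, not those of [1]. There the estimate is continuous and the evaluation points jump. Here the sensor moves continuously and the stored estimate jumps.

Several ingredients are borrowed. Geodesic dithers come from [5], the threshold from [1], and spanning families of vector fields are used as in [6]. Hybrid line searches appear in [9], [10], sufficient decrease rules in direct search [13], exponential weights for locating an extremum in [14], and switching between local and global controllers in [15]. Our impossibility arguments adapt the indistinguishability principle of [12], [16].

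Section II collects preliminaries, Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ and give $C(M)$ the supremum norm. For $\phi\in C(M)$, let

$$\underline\phi=\min\phi,\qquad V_\phi=\phi-\underline\phi,\qquad \mathcal A_\phi=V_\phi^{-1}(0).$$

We drop the subscript when $\phi$ is fixed. A unique minimizer is denoted by $z_\phi$, and the distance to a set $\mathcal A$ by $|\cdot|_{\mathcal A}$.

Let $\Phi(s)=e^{-1/s}$ for $s>0$ and $\Phi(s)=0$ for $s\le0$. This function is Lipschitz, nondecreasing, bounded by $1$, and $o(s^2)$ at $0$. Let $H(s)$ equal $\{0\}$, $\{0,1\}$ or $\{1\}$ according as $s<0$, $s=0$ or $s>0$.

### B. Riemannian Manifolds

**Standing Assumption 2.1.** $M$ is compact and connected, has no boundary, and has dimension $n\ge1$.

Let $d_g$ be the distance, $R$ the diameter, and $B(z,\rho)$ the closed ball. Fix smooth vector fields $X_1,\dots,X_m$ with

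$$\textstyle\sum_i g(\xi,X_i(z))^2=|\xi|^2\qquad\text{for all }z\in M,\ \xi\in T_zM.\tag{2}$$

They are obtained by multiplying local orthonormal frames by cutoff functions whose squares sum to one, so no global frame is needed. By (2), $u\mapsto\sum_iu_iX_i(z)$ maps the closed unit ball $\mathbb B\subset\mathbb R^m$ onto the unit ball of $T_zM$. Hence, for an amplitude $\rho>0$, the geodesic dither

$$P(z,u)=\exp_z\Big(\rho\sum_iu_iX_i(z)\Big)$$

satisfies $P(z,\mathbb B)=B(z,\rho)$.

### C. Hybrid Dynamical Systems and Stability Notions

We use hybrid systems $(C,F,D,G)$ and their solutions $x(t,j)$ as in [17], with all manifolds embedded in Euclidean space. A system is *well-posed* if it satisfies the hybrid basic conditions [17, Assumption 6.5]. It suffices that $C,D$ be closed, that $F$ be continuous, and that $G$ be locally bounded with closed graph and nonempty values on $D$.

A compact set $\mathcal A^*$ is *uniformly globally asymptotically stable* (UGAS) if, for some $\beta\in\mathcal{KL}$, all solutions obey

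$$|x(t,j)|_{\mathcal A^*}\le\beta(|x(0,0)|_{\mathcal A^*},t+j).$$

This is equivalent to uniform global stability together with uniform global attractivity [17, Thm. 3.40]. We also use the following fact: in a well-posed system, the $\omega$-limit set of a bounded complete solution contains a complete solution [17, Prop. 6.21].

**Definition 2.2.** A *zeroth-order algorithm* consists of a closed Euclidean state space, a continuous estimate $z(x)\in M$, and, for each $\phi\in C(M)$, a hybrid system $\mathcal H_\phi$ with finitely many continuous *probes* $p_i^\phi(x)\in M$. We require that $\mathcal H_\psi$ and $\mathcal H_\phi$ have the same data at $x$ whenever $\psi=\phi$ at all the points $p_i^\phi(x)$.

Thus a solution for $\phi$ is also a solution for any cost that agrees with $\phi$ along its probes. The definition allows probes that jump or depend on other readings, as in [1].

## III. Main Results

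Saddles and maxima will require no prior information. Only the following points do.

**Definition 3.1.** A *trap* of $\phi$ at amplitude $\rho$ is a point $z\notin\mathcal A_\phi$ that minimizes $\phi$ over $B(z,\rho)$.

Prior information enters through a test on local measurements. A *stencil* is a Lipschitz curve $\sigma:[0,1]\to\mathbb B$ with $\sigma(0)=\sigma(1)=0$ that visits every point of $\mathbb B$ on the coordinate axes.

**Definition 3.2.** A *test* consists of a stencil $\sigma$ and continuous maps

$$h:[0,2]\times\mathbb R\to[0,1]^N,\qquad \Gamma:M\times\mathbb R\times[0,1]^N\to\mathbb R,$$

with $h(\tau,\cdot)=0$ for $\tau\ge1$. Put

$$Z_\phi(z)=\int_0^1e^{\tau-2}h\big(\tau,\phi(P(z,\sigma(\tau)))\big)\,d\tau,\qquad \Gamma_\phi(z)=\Gamma(z,\phi(z),Z_\phi(z)).$$

The test is *valid for $\phi$ at amplitude $\rho$* if

- (T1) $\Gamma_\phi>0$ at every trap;
- (T2) $\Gamma_\phi<0$ on $\mathcal A_\phi$.

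The simplest example is the *threshold test*, with $N=0$, any stencil, and $\Gamma(z,v)=v-\gamma$.

### A. Description of the Proposed Algorithm

The algorithm stores an estimate $z$ and its measured cost $v$, and repeats three steps.

- The sensor travels around a loop based at $z$. The observed improvement over $v$ is passed through $\Phi$ and a low-pass filter.
- The sensor retraces the loop until the improvement reaches a level set by the filter. That point becomes the new estimate.
- The test decides whether the next loop stays in $B(z,\rho)$ or includes a sweep across $M$.

Because $\Phi$ is flat at zero, for Lipschitz costs the second step secures a fixed fraction of the best improvement on the loop, however small that is. This is why the dither need not shrink.

Fix $\rho>0$, a test, and a point $o\in M$. Choose $\omega\in\mathbb R^{m+1}$ with $1,\omega_0,\dots,\omega_m$ rationally independent, and let $\omega'=(2^{1/n},\dots,2^{(n-1)/n})$. By Kronecker's theorem, the rotations by $\omega$ on $\mathbb T^{m+1}$ and by $\omega'$ on $\mathbb T^{n-1}$ have dense forward orbits.

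For $\chi\in\mathbb T^{m+1}$, let $s(\chi)=\sin^2(\pi\chi_0)$, and let $u(\chi)$ be the projection of $(\cos2\pi\chi_i)_{i=1}^m$ onto $\mathbb B$. Let $b$ be a Lipschitz map from $\mathbb T^{n-1}$ onto the unit sphere of $T_oM$, such as spherical coordinates. For $n=1$, $b$ is a single unit vector.

The loop is determined by $\kappa=(z,\ell,\chi,\theta,a)$, which ranges over the compact set given by

$$\ell\in T_oM,\quad|\ell|\le R,\quad z=\exp_o\ell,\quad\chi\in\mathbb T^{m+1},\quad\theta\in\mathbb T^{n-1},\quad a\in\{0,1\}.$$

The sensor position is

$$p(\kappa,\tau)=\begin{cases}P(z,\sigma(\tau)),&\tau\in[0,1],\\ P\big(z,\sin(\pi(\tau-1))\,u(\chi)\big),&\tau\in[1,2],\ a=0,\\ \exp_o\xi(\tau),&\tau\in[1,2],\ a=1,\end{cases}\tag{3}$$

where $\xi$ interpolates linearly between $\ell,\ Rb(\theta),\ -Rb(\theta),\ \ell$ at times $1,\frac43,\frac53,2$. The map $p$ is continuous and uniformly Lipschitz in $\tau$, and it equals $z$ at $\tau=0,1,2$.

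### B. Stability and Convergence

The full state is $x=(\kappa,q,\tau,v,w,\zeta)$, with $q\in\{0,1\}$, $\tau\in[0,2]$, $v\in\mathbb R$, $w\in[0,1]$ and $\zeta\in[0,1]^N$. Call this state space $\mathcal X$. The only measurement is $y=\phi(p)$. Define a required decrease and a margin by

$$r(\kappa,\tau)=(1-a)\,s(\chi)\,\Phi(d_g(z,p)),\qquad\Delta=v-y-r.$$

The hybrid system $\mathcal H$ flows on

$$C=\{q=0\}\cup\{\Phi(2\Delta)\le w\}$$

according to

$$\dot\tau=1,\qquad\dot w=(1-q)(\Phi(\Delta)-w),\qquad\dot\zeta=(1-q)(h(\tau,y)-\zeta),\tag{4}$$

with the other states constant. Its jump set is $D=D_0\cup D_1$, where

$$D_0=\{q=0,\ \tau=2\},\qquad D_1=\{q=1,\ \tau=2\}\cup\{q=1,\ \Delta\ge0,\ \Phi(2\Delta)\ge w\}.$$

A jump from $D_0$ sets $(q,\tau)^+=(1,0)$ and changes nothing else. A jump from $D_1$, called an *update*, sets

$$\begin{gathered}z^+=p,\qquad v^+=y,\qquad\chi^+=\chi+\omega,\qquad\theta^+=\theta+a\omega',\\ a^+\in H(\Gamma(z,v,\zeta)),\qquad(q,\tau,w,\zeta)^+=0,\end{gathered}\tag{5}$$

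and selects any $\ell^+$ with $|\ell^+|\le R$ and $\exp_o\ell^+=p$.

**Theorem 3.3.** *Let $\phi\in C(M)$ and $\rho>0$. The system $\mathcal H$ is well-posed, and its maximal solutions are defined for all $t\ge0$. The sensor moves continuously on $M$, with a speed bound independent of $\phi$. Moreover:*

*(a) If (T1) holds, the compact set $\mathcal A^*=\{x\in\mathcal X:z\in\mathcal A,\ v=\underline\phi\}$ is UGAS.*

*(b) If (T2) also holds, there is $T$ such that every solution satisfies $d_g(p,z)\le\rho$ for $t\ge T$.*

**Corollary 3.4.** *Conclusions (a) and (b) hold in each of the following cases:*

1. *$\Gamma=v-\gamma$, $\underline\phi<\gamma$, and $\phi$ has no trap in $\{\phi\le\gamma\}$. For every $\rho>0$, this includes all costs covered by [1, Thm. 3.2].*
2. *$\Gamma\equiv-1$, and every local minimizer of $\phi$ is global.*

Validity is immediate in both cases. Under the assumptions of [1], a trap is a nonminimal critical point, so its value exceeds $\gamma$.

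With $\Gamma\equiv1$, part (a) holds for *every* continuous cost, but the sensor sweeps $M$ forever. Prior information is therefore needed only to localize the sensor. We next determine how much is needed.

### C. Necessary and Sufficient Prior Information

**Definition 3.5.** A class $\mathcal F\subset C(M)$ is *$\rho$-recognizable* if, for all $\phi,\psi\in\mathcal F$ and $z\in\mathcal A_\phi$,

$$\phi=\psi\text{ on }B(z,\rho)\quad\Longrightarrow\quad z\in\mathcal A_\psi.$$

For classes of costs with unique minimizers, we use two notions of success.

- An algorithm *solves $\mathcal F$ with radius $\rho$* if, for each $\phi\in\mathcal F$, the system $\mathcal H_\phi$ is well-posed and has a bounded complete solution, and every complete solution satisfies $z\to z_\phi$ and $\limsup d_g(p_i^\phi,z_\phi)\le\rho$ for all $i$.
- $\mathcal F$ is *practically solvable* if, for any two costs in $\mathcal F$ and any $\nu>0$, some algorithm has the following property for both costs. A complete solution exists, and along every complete solution the estimate and the probes eventually remain within $\nu$ of the minimizer.

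The second notion is deliberately weak. It follows from any global practical stability result for a cost-independent family of algorithms whose probes contract to the estimate near the minimizer.

**Theorem 3.6.** *Let every cost in $\mathcal F\subset C(M)$ have a unique minimizer.*

*(a) If $\mathcal F$ is compact and $\rho>0$, the following are equivalent:*

1. *some zeroth-order algorithm solves $\mathcal F$ with radius $\rho$;*
2. *$\mathcal F$ is $\rho$-recognizable;*
3. *a single test is valid for all $\phi\in\mathcal F$ at amplitude $\rho$.*

*The implication $1\Rightarrow2$ also holds without compactness, and for $\rho=0$.*

*(b) If $\mathcal F$ is a countable union of compact sets, the following are equivalent:*

1. *$\mathcal F$ is practically solvable;*
2. *$\mathcal F$ is $\rho$-recognizable for all $\rho>0$;*
3. *there is a sequence of tests such that, for each $\phi\in\mathcal F$ and all large $k$, the $k$th test is valid for $\phi$ at amplitude $1/k$.*

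**Remark 3.7.** Let $f$ be smooth on $[0,\infty)$, with $f(0)=1$, $f'<0$ on $[0,1)$, and $f=0$ on $[1,\infty)$. For $\eta>0$ and small $\varrho>0$, the cost

$$\phi=\gamma+\eta-2\eta f\big(d_g(\cdot,z^*)^2/\varrho^2\big)\tag{6}$$

is smooth, has the unique minimizer $z^*$, and has critical values $\gamma\pm\eta$. It shows that two features of Theorem 3.3 are unavoidable.

First, if $\rho<R$, we can choose $z^*$ so that a deeper well can be added outside $B(z^*,\rho)$. The class of all smooth costs with unique minimizers is therefore not $\rho$-recognizable, and some prior information is necessary.

Second, moving $z^*$ slightly and subtracting a small constant gives a cost with the same value at $z^*$, the same admissible threshold, and a different minimizer. The class defined by assumptions 1 and 2 is therefore not $0$-recognizable. No algorithm solves it with radius zero, so a residual dither is necessary.

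### D. Rates and Robustness

Since $\mathcal H$ is well-posed, UGAS persists semiglobally and practically under small perturbations of its state and data [17, Lemma 7.20]. For measurement noise we can be quantitative. Replace $y$ throughout by $\phi(p)+d(t,j)$, where $d$ is measurable and $|d|\le\delta$.

**Theorem 3.8.** *Let $\phi$ be $C^2$ and let (T1) hold. Suppose that, for some $\mu>0$,*

$$|\operatorname{grad}\phi(z)|^2\ge\mu V(z),\qquad V(z)\ge\mu|z|_{\mathcal A}^2\qquad\text{near }\mathcal A.\tag{7}$$

*Then there are $c,\lambda,\delta^*>0$ such that, for $0\le\delta\le\delta^*$, every solution satisfies on its domain*

$$|z(t,j)|_{\mathcal A}^2\le ce^{-\lambda t}\big(|z(0,0)|_{\mathcal A}^2+|v(0,0)-\underline\phi|\big)+c\delta.$$

Condition (7) holds, for instance, when the Hessian is positive definite at every global minimizer.

**Theorem 3.9.** *Let $n\ge2$ and $L>0$, and let measurements be exact.*

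*(a) For the threshold test there is $c$, independent of $\gamma$, with the following property. If $\phi\in C^2(M)$, $\|\operatorname{Hess}\phi\|\le L$ and $\eta=\gamma-\underline\phi\in(0,1]$, then every solution satisfies $\phi(z)\le\gamma$ for $t\ge c\,\eta^{-(n-1)/2}$.*

*(b) Consider any zeroth-order algorithm that has, for each constant cost, a solution defined for all $t\ge0$ with at most $J$ probes, each moving continuously at speed at most $S$. There is $c'=c'(M,g,L,J,S)>0$ such that, for all small $\eta$, some cost (6) with $\|\operatorname{Hess}\phi\|\le L$ admits a solution with $\phi(z)>\gamma$ at time $c'\eta^{-(n-1)/2}$.*

### E. Applications: Synthesis of Algorithms

*1) Quadratic forms on $\mathbb S^n$.* Let $\phi(z)=z^\top Qz$, with $Q$ symmetric and unknown. Take $X_i(z)=e_i-z_iz$ and $\Gamma\equiv-1$. Diagonalizing $Q$ shows that all local minimizers are global and that (7) holds, even if the least eigenvalue is repeated. Thus one algorithm converges globally and exponentially for every $Q$. The threshold of [1] would require a known number between the two lowest eigenvalues.

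*2) Analytic costs.* These may have many traps, but they need no threshold.

**Corollary 3.10.** *Let $M$ be real-analytic. There is a sequence of systems $\mathcal H^k$ of the form (3)–(5), with amplitudes $1/k$ and depending only on $(M,g)$, such that every real-analytic cost satisfies conclusions (a) and (b) of Theorem 3.3 for all large $k$.*

The minimizer need not be unique. As with the small parameters in [1], the required $k$ depends on the cost.

## IV. Analysis and Proofs of Main Results

### A. Proof of Theorem 3.3

A *cycle* is the part of a solution between two consecutive updates.

**Lemma 4.1.** *$\mathcal H$ is well-posed and its maximal solutions are complete. The first update occurs by time $4$. Each cycle lasts between $2$ and $4$ time units and contains two jumps. The sensor path is Lipschitz, uniformly in $\phi$.*

**Proof.** The margin $\Delta$ is continuous on $\mathcal X$. Hence $C$ and the disjoint sets $D_0,D_1$ are closed, and (4) is continuous. The jump map is locally bounded, has closed graph, and has nonempty values in $\mathcal X$.

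At a point of $\mathcal X\setminus D$ we have $\tau<2$. If also $q=1$, then $\Delta<0$ or $\Phi(2\Delta)<w$. Either inequality persists for a short time and implies membership in $C$. Since (4) keeps $w$ and $\zeta$ in their ranges, flow is possible from every such point. There is no finite escape, so maximal solutions are complete.

The timing claims follow from $\dot\tau=1$. Finally, $p$ is uniformly Lipschitz in $\tau$, and neither kind of jump changes it. ∎

Define the continuous functions

$$\Delta_\phi(\kappa,\tau)=\phi(z)-\phi(p(\kappa,\tau))-r(\kappa,\tau),\qquad W(\kappa)=\max_{\tau\in[0,2]}\Delta_\phi(\kappa,\tau).$$

Since $\Delta_\phi$ vanishes at $\tau=0$ and $\tau=2$, we have $W\ge0$. The next two lemmas allow noise of size $\delta\ge0$.

**Lemma 4.2.** *There is a nondecreasing $\alpha:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that a cycle with parameter $\kappa$ that ends at $\tau=\tau^*$ satisfies*

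$$\phi(z^+)\le\phi(z)-\alpha(W(\kappa))-r(\kappa,\tau^*)+3\delta.\tag{8}$$

*If $\phi$ is Lipschitz, one may take $\alpha(W)=c_0W$, where $c_0>0$ depends on $\phi$ only through a bound on its Lipschitz constant.*

**Proof.** By uniform continuity there is a nondecreasing $l:(0,\infty)\to(0,1]$ such that

$$|\tau-\tau'|\le l(W)\quad\Longrightarrow\quad|\Delta_\phi(\kappa,\tau)-\Delta_\phi(\kappa,\tau')|\le W/4$$

for all $\kappa$ and all numbers $W>0$. Put $\alpha(0)=0$ and

$$\alpha(W)=\big(8/W+4+2\ln(1/l(W))\big)^{-1}\le W/8.$$

Now let $W=W(\kappa)$. Inequality (8) says that $\Delta_\phi(\kappa,\tau^*)\ge\alpha(W)-3\delta$. Throughout the cycle $|v-\phi(z)|\le\delta$, so $|\Delta-\Delta_\phi|\le2\delta$.

Suppose first that $W\le8\delta$. At the update, either $\Delta\ge0$ or $\tau^*=2$. In both cases $\Delta_\phi(\kappa,\tau^*)\ge-2\delta\ge\alpha(W)-3\delta$.

Suppose next that $W>8\delta$, and let $\tau_W$ attain the maximum. We have $\Delta_\phi\ge3W/4$ within distance $l(W)$ of $\tau_W$, so this interval lies in $(0,2)$. On it $\Delta\ge W/2$, while $\Delta\le5W/4$ everywhere. The first pass ends with $w=\int_0^2e^{\tau-2}\Phi(\Delta)\,d\tau$, so

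$$e^{-2}\,l(W)\,\Phi(W/2)\le w\le\Phi(5W/4).\tag{9}$$

During the second pass $w$ is constant. For all $\tau$ near $\tau_W$ we would have $\Delta>5W/8$, and hence $\Phi(2\Delta)>w$. The solution therefore cannot flow past $\tau_W$.

It follows that $\tau^*<2$, so $\Phi(2\Delta)\ge w$ at the update. Taking logarithms in (9) gives

$$\frac1{2\Delta}\le2+\ln\frac1{l(W)}+\frac2W.$$

Thus $\Delta\ge\alpha(W)$, which proves (8).

If $\phi$ is Lipschitz, all $\Delta_\phi(\kappa,\cdot)$ have a common Lipschitz constant $\Lambda>0$, and $W(\kappa)\le\Lambda$. For $W\le\Lambda$ take $l(W)=W/(4\Lambda)$. The inequality $\ln t\le t$ then gives $\alpha(W)\ge W/(8+12\Lambda)$. ∎

**Lemma 4.3.** *Assume (T1). For every $\nu>0$ there are $K\in\mathbb N$ and $\delta^*>0$ such that, if $\delta\le\delta^*$, any $K$ consecutive cycles include one that starts with $V(z)\le\nu$.*

**Proof.** Otherwise, for each $i$ there are $i^2$ consecutive cycles with $\delta\le i^{-2}$, all starting with $V(z)>\nu$. By (8), the sum of the nonnegative quantities $\alpha(W)+r$ over these cycles is at most $\max V+3$. Over some block of $i$ consecutive cycles it is therefore at most $(\max V+3)/i$.

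Number the cycles of each block from $0$. Compactness and a diagonal argument give a limit sequence $(\kappa_k,\tau_k)_{k\ge0}$ with

$$V(z_k)\ge\nu,\qquad W(\kappa_k)=0,\qquad r(\kappa_k,\tau_k)=0,$$

$$z_{k+1}=p(\kappa_k,\tau_k),\quad\chi_{k+1}=\chi_k+\omega,\quad\theta_{k+1}=\theta_k+a_k\omega',\quad a_{k+1}\in H(\Gamma_\phi(z_k)).$$

For the last relation, note that at the end of a cycle $(v,\zeta)-(\phi(z),Z_\phi(z))$ tends to zero uniformly as $\delta\to0$, and that $H$ has closed graph.

*Case 1: $a_k=1$ infinitely often.* The corresponding $\theta_k$ form a full forward orbit of the rotation by $\omega'$. For these $k$ we have $r(\kappa_k,\cdot)\equiv0$, so $W(\kappa_k)=0$ gives

$$V\big(\exp_o(t\,b(\theta_k))\big)\ge\nu\qquad\text{for }|t|\le R.$$

These points are dense in $M$, which contradicts $\min V=0$.

*Case 2: $a_k=0$ for all large $k$.* Since $\omega_0$ is irrational, $s(\chi_k)$ vanishes at most once. Hence $r(\kappa_k,\tau_k)=0$ forces $z_k$ to equal a fixed point $z$ for all large $k$. Evaluating $\Delta_\phi\le0$ at $\tau=3/2$ gives

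$$\phi(P(z,u(\chi_k)))\ge\phi(z)-s(\chi_k).$$

The pairs $(s(\chi_k),u(\chi_k))$ accumulate at every point of $\{0\}\times\mathbb B$. Thus $z$ minimizes $\phi$ over $B(z,\rho)$, and it is a trap because $V(z)\ge\nu$. By (T1), $a_{k+1}=1$ for large $k$, a contradiction. ∎

**Proof of Theorem 3.3.** Lemma 4.1 gives the initial assertions. The function

$$U(x)=\max\{V(z),|v-\underline\phi|\}$$

is continuous and proper on $\mathcal X$, and it vanishes exactly on $\mathcal A^*$. It changes only at updates. There $v^+=\phi(z^+)$, and either $z^+=z$ or $\phi(z^+)\le v$. Hence $U$ never increases, which gives uniform global stability.

After the first update, $U=V(z)$. By Lemmas 4.1 and 4.3, $U\le\nu$ whenever $t+j\ge6(K+1)$, for every initial condition. This is uniform global attractivity, and (a) follows.

Under (T2), compactness gives $\nu_0>0$ with $\Gamma_\phi<0$ on $\{V\le\nu_0\}$. After a uniformly bounded number of cycles the estimate remains in this set, and from the next cycle on $a=0$. Then (3) gives (b). ∎

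### B. Proofs of Theorem 3.6 and Corollary 3.10

The next lemma does not assume unique minimizers.

**Lemma 4.4.** *Let $\rho>0$, and let $\mathcal F$ be compact and $\rho$-recognizable. Suppose there is $\varepsilon>0$ such that $V_\psi\ge\varepsilon$ at every trap of every $\psi\in\mathcal F$. Then one test is valid for all costs in $\mathcal F$.*

**Proof.** The following subsets of $M\times\mathcal F$ are closed, hence compact:

$$E_-=\{(z,\phi):V_\phi(z)=0\},$$

$$E_+=\{(z,\psi):V_\psi(z)\ge\varepsilon,\ \ \psi(z)\le\psi(P(z,u))\text{ for all }u\in\mathbb B\}.$$

The set $E_+$ consists exactly of the pairs in which $z$ is a trap of $\psi$. If it is empty, take $\Gamma\equiv-1$. Otherwise let $E$ be the compact set of triples $(z,\phi,\psi)$ with $(z,\phi)\in E_-$ and $(z,\psi)\in E_+$.

By recognizability, each triple admits $u\in\mathbb B$ with $\phi(P(z,u))\ne\psi(P(z,u))$. This condition is open in the triple, so finitely many points $u$ serve all of $E$. Choose a stencil $\sigma$ through them.

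Let $\vartheta(y)=1/(1+e^{-y})$ and $h_i(\tau,y)=\tau^i\max\{1-\tau,0\}\vartheta(y)$ for $i\ge0$. For each triple, the continuous function

$$\tau\mapsto e^{\tau-2}(1-\tau)\big[\vartheta(\phi(P(z,\sigma(\tau))))-\vartheta(\psi(P(z,\sigma(\tau))))\big]$$

is not identically zero on $[0,1]$. By the Weierstrass approximation theorem, one of its moments is nonzero. This condition is again open. Hence, for some $N$, the choice $h=(h_0,\dots,h_{N-1})$ gives $Z_\phi(z)\ne Z_\psi(z)$ throughout $E$.

The images $Y_\pm$ of $E_\pm$ under $(z,\phi)\mapsto(z,Z_\phi(z))$ are therefore disjoint compact sets. The function

$$\Gamma(z,v,\zeta)=|(z,\zeta)|_{Y_-}-|(z,\zeta)|_{Y_+}$$

satisfies (T1) and (T2) for every cost in $\mathcal F$. ∎

**Proof of Theorem 3.6(a).** $1\Rightarrow2$. Let $\phi,\psi\in\mathcal F$ agree on $B(z_\phi,\rho)$, where $\rho\ge0$. Take a bounded complete solution of $\mathcal H_\phi$. On its $\omega$-limit set, the estimate equals $z_\phi$ and all probes lie in $B(z_\phi,\rho)$. This set contains a complete solution of $\mathcal H_\phi$, which is then also a complete solution of $\mathcal H_\psi$. Its constant estimate must converge to $z_\psi$, so $z_\psi=z_\phi$. Compactness of $\mathcal F$ was not used.

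$2\Rightarrow3$. It suffices to verify the gap condition of Lemma 4.4. If it fails, there are traps $z_i$ of costs $\psi_i\in\mathcal F$ with $V_{\psi_i}(z_i)\to0$. Pass to a subsequence with $\psi_i\to\psi\in\mathcal F$. Since $\psi$ has a unique minimizer, both $z_i$ and $z_{\psi_i}$ converge to $z_\psi$. Thus $z_{\psi_i}\in B(z_i,\rho)$ for large $i$, so $z_i$ is not a trap, a contradiction.

$3\Rightarrow1$. The system $\mathcal H$ is a zeroth-order algorithm with one probe, and Theorem 3.3 applies. ∎

**Proof of Theorem 3.6(b).** $1\Rightarrow2$. Let $\phi,\psi\in\mathcal F$ agree on $B(z_\phi,\rho)$. Take an algorithm for this pair with accuracy $\nu<\rho$. A tail of a complete solution for $\phi$ is a complete solution for $\psi$. Hence $d_g(z_\phi,z_\psi)\le2\nu$, and $\nu$ can be arbitrarily small.

$2\Rightarrow3$. Write $\mathcal F$ as an increasing union of compact sets $\mathcal F_k$, and apply part (a) to $\mathcal F_k$ with $\rho=1/k$.

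$3\Rightarrow1$. Apply Theorem 3.3 with $k>1/\nu$ large enough for both costs. ∎

**Proof of Corollary 3.10.** Cover $M$ by finitely many open coordinate balls, each relatively compact in an analytic chart. Let $\mathcal F_k$ consist of the smooth functions such that

- $|\partial^\beta\phi|\le k^{|\beta|+1}\beta!$ on these balls, for all multi-indices $\beta$;
- $|\operatorname{grad}\phi|\ge V_\phi$ wherever $V_\phi<1/k$.

Both conditions are preserved by $C^\infty$ limits. By the Arzelà–Ascoli theorem, $\mathcal F_k$ is compact in $C^\infty(M)$, hence in $C(M)$. Its members are analytic, so it is $\rho$-recognizable for every $\rho>0$ by the identity theorem. A trap is a critical point with $V_\phi>0$, so it satisfies $V_\phi\ge1/k$. Lemma 4.4 now gives a test valid on $\mathcal F_k$ at amplitude $1/k$.

An analytic $\phi$ satisfies the first condition for large $k$ by Cauchy's estimates. The Łojasiewicz inequality [19] states that, near each minimizer, $|\operatorname{grad}\phi|\ge cV_\phi^{\,\varsigma}$ for some $c>0$ and $\varsigma\in(0,1)$. Hence $|\operatorname{grad}\phi|\ge V_\phi$ on a neighborhood of $\mathcal A_\phi$, which contains $\{V_\phi<1/k\}$ for large $k$. Thus $\phi\in\mathcal F_k$ for all large $k$. ∎

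### C. Proof of Theorem 3.8

Let $L>0$ bound the Hessian, and put $\epsilon=L^{-1}\sqrt{\mu V(z)/m}$. Choose $\nu_1>0$ so small that $V(z)\le\nu_1$ implies (7), $\epsilon\le\rho$, and $\Phi(\epsilon)\le L\epsilon^2/4$.

For such $z$, (2) gives an index $i$ with $|g(\operatorname{grad}\phi,X_i)|\ge L\epsilon$, and it also gives $|X_i|\le1$. The loop visits both points $\exp_z(\pm\epsilon X_i(z))$. By Taylor's formula, one of them lowers the cost by at least $L\epsilon^2/2$, while $r\le\Phi(\epsilon)$ there. Therefore

$$W(\kappa)\ge\frac{L\epsilon^2}4=\frac{\mu V(z)}{4mL}.$$

Let $V_k$ be the value of $V(z)$ after update number $k+1$, that is, during cycle $k\ge0$. Lemma 4.2 gives $c_1\in(0,1)$ with

$$V_{k+1}\le V_k+3\delta\ \text{ always},\qquad V_{k+1}\le(1-c_1)V_k+3\delta\ \text{ if }V_k\le\nu_1.$$

Take $K,\delta^*$ from Lemma 4.3 for $\nu_1$, and reduce $\delta^*$ so that $3\delta^*\le c_1\nu_1$. The condition $V_k\le\nu_1$ is then reached before index $K$ and persists. Consequently, whenever $V_k$ is defined,

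$$V_k\le(1-c_1)^{k-K}(V_0+3K\delta)+3\delta/c_1.$$

The definition of $D_1$ gives $V_0\le U(x(0,0))+\delta$. During cycle $k$ we have $t\le4(k+2)$, and before the first update $z$ is constant and $t\le4$. Finally, (7), compactness and the Hessian bound show that $V$ is bounded above and below on $M$ by positive multiples of $|z|_{\mathcal A}^2$. These facts combine to give the stated bound. ∎

### D. Proof of Theorem 3.9

We use two classical facts [18].

- Since $1,2^{1/n},\dots,2^{(n-1)/n}$ is a basis of a real number field, there is $c_2>0$ with $|k\omega'-j|\ge c_2|k|^{-1/(n-1)}$ for all $k\in\mathbb Z\setminus\{0\}$ and $j\in\mathbb Z^{n-1}$.
- By Minkowski's second theorem, lattices in $\mathbb R^n$ of covolume one whose shortest nonzero vectors are bounded below have uniformly bounded covering radius.

For $K\ge1$, consider the lattice

$$\big\{\big(k/K,\ K^{1/(n-1)}(k\omega'-j)\big):k\in\mathbb Z,\ j\in\mathbb Z^{n-1}\big\}.$$

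It has covolume one, and its nonzero vectors have length at least $\min\{1,c_2\}$. Its covering radius is thus at most a constant $c_3$ independent of $K$. Given $\theta,\theta^*$, approximate the point $(c_3,K^{1/(n-1)}(\theta^*-\theta))$ by a lattice point. This gives an integer $k$ with

$$0\le k\le2c_3K,\qquad\operatorname{dist}_{\mathbb T^{n-1}}(\theta+k\omega',\theta^*)\le c_3K^{-1/(n-1)}.\tag{10}$$

**Part (a).** The cost is $LR$-Lipschitz and $V\le LR^2/2$, so the constant $c_0$ of Lemma 4.2 is uniform over the costs considered. The sequence $V_k$ is nonincreasing. If $k\ge1$ and $V_k>\eta$, then $V_{k-1}>\eta$, so cycle $k$ has $a=1$.

Write a minimizer as $z^*=\exp_o(t^*b(\theta^*))$ with $0\le t^*\le R$. The map $\theta\mapsto\exp_o(t^*b(\theta))$ is Lipschitz, uniformly in $t^*$. By (10), for $0<\varepsilon\le LR^2$ there is an integer $K_\varepsilon\le c_4\varepsilon^{-(n-1)/2}$ such that any $K_\varepsilon$ consecutive cycles with $a=1$ include one whose loop meets $B(z^*,\sqrt{\varepsilon/L})$. On this ball $V\le\varepsilon/2$. If that cycle has $V_k>\varepsilon$, then $W\ge\varepsilon/2$, and it lowers $V$ by at least $c_0\varepsilon/2$.

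For $\varepsilon\ge\eta$, at most $(2/c_0+2)K_\varepsilon$ cycles $k\ge1$ can therefore have $V_k\in(\varepsilon,2\varepsilon]$. Summing over $\varepsilon=2^i\eta\le LR^2$ gives a geometric series of order $\eta^{-(n-1)/2}$. Lemma 4.1 converts this count into the time bound.

**Part (b).** For small $\varrho$, the Hessian of (6) is bounded by a constant times $\eta/\varrho^2$, uniformly in $z^*$. Take $\varrho=c_5\sqrt\eta$, with $c_5$ large enough to make this bound at most $L$.

Run the algorithm on the constant cost $\gamma+\eta$ up to time $T$. The probe paths and the final estimate are covered by at most $J(ST/\varrho+1)+1$ balls of radius $\varrho$. Their $\varrho$-neighborhood thus has volume at most

$$c_6\big(JST\varrho^{n-1}+(J+1)\varrho^n\big).$$

This is less than the volume of $M$ when $T=c'\eta^{-(n-1)/2}$ and $c',\eta$ are small. Choose $z^*$ outside the neighborhood. The cost (6) then agrees with the constant cost along all probes, so the same arc is a solution for (6) up to time $T$. Its final estimate has cost $\gamma+\eta$. ∎

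## V. Conclusions and Outlook

Robust global model-free optimization on a compact manifold needs neither a synergistic family nor a residual error in the estimate. For compact classes of costs with unique minimizers, ultimately local probing is possible exactly when minimizers can be recognized locally, and one continuously moving sensor then suffices.

Some questions remain open. The tests of Corollary 3.4 are explicit, but those of Lemma 4.4 come from compactness, and we give no bound on their size. Theorem 3.8 quantifies measurement noise only. The filter state $w$ becomes very small near a minimizer, so the effect of finite precision deserves a separate analysis. Plants with internal dynamics are a further direction.
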